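# The Limits of Random Curricula in Policy Optimization for Online Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A curriculum can help policy optimization by supplying a sampling policy with small distribution shift $\kappa$. Zhou et al. (2023) proved that, on the classical Best Choice Problem, even a curriculum drawn independently of the target lowers $\kappa$ exponentially. They also reported gains from such curricula on Online Knapsack and AdWords. We determine how far this effect can go on those two problems in the worst case.

For Online Knapsack with $H$ items and polynomially bounded integer data, a target-independent curriculum that outputs a history-independent policy gains almost nothing: $\log_2\kappa\ge H-5$ in expectation, while uniformly random play has $\log_2\kappa\le H$. Memory within an episode changes the answer. We construct one sampler with $\kappa\le H^{O(\log H)}$ for *every* input distribution and *every* feature map, and we prove a matching lower bound. The number of episodes needed by natural policy gradient is correspondingly $2^{\Theta(H)}$ and $H^{\Theta(\log H)}$. For AdWords with $r$ advertisers, the optimal shift is $H^{\Theta(r\log H)}$, and it remains exponential in $r$ for i.i.d. bids.

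## 1 Introduction

Reinforcement learning (RL) is increasingly used to find algorithms for online combinatorial optimization (CO). Rewards in these problems are often sparse, so training usually starts with a curriculum of small instances (Kong et al., 2019).

Zhou et al. (2023) explained this practice through natural policy gradient (NPG). Their convergence bound depends on a relative condition number $\kappa$, which measures how well the sampling policy covers the optimal policy. On the classical Best Choice Problem (BCP) with $H$ candidates, the naïve random sampler has $\kappa=\Omega(2^H)$. Any threshold policy that skips the first candidate has $\kappa=O(H)$, so the curriculum need not resemble the target. Their experiments on the decision versions of Online Knapsack (OKD) and AdWords (ADW) also use random, independent curricula, but they give no bound on $\kappa$ for these problems.

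This paper asks *how small $\kappa$ can be made without knowing the target*. For BCP the answer is immediate. Rejecting everything visits each nonterminal state at least as often as any other policy does, so $\kappa\le2$. In OKD and ADW, a sampler must accept items to reach the relevant states, and it cannot see which items matter.

**Main contributions.** We call a sampler *oblivious* if it is produced independently of the target. This allows any number of curriculum stages, of any size, trained by any method.

- **The BCP result does not extend to OKD.** In the worst case, history-independent oblivious samplers do essentially no better than the naïve sampler (Theorem 3). This is the policy class used by Zhou et al.

- **A quasi-polynomial sampler.** One history-dependent sampler visits every reachable state of every OKD instance with probability $H^{-O(\log H)}$ (Theorem 4). The construction also covers ADW.

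- **Matching lower bounds.** No oblivious sampler improves the exponent by more than a constant factor, for OKD or for ADW (Theorem 5). For ADW, an exponential lower bound already holds in the i.i.d. model of Zhou et al. (Theorem 6).

- **Training cost and advice.** The OKD bounds carry over to the number of episodes used by NPG (Theorem 7). The constructions also determine, up to constant factors, the advice needed to solve both problems exactly with polynomially bounded data (Corollary 8).

| Sampler | Worst-case $\kappa$ | NPG episodes |
|---|---|---|
| Naïve random | $\Theta(2^H)$ | $2^{\Theta(H)}$ |
| Best oblivious, history-independent | $\Theta(2^H)$ | $2^{\Theta(H)}$ |
| Best oblivious | $H^{\Theta(\log H)}$ | $H^{\Theta(\log H)}$ |

*Table 1: OKD with independent items and integer data at most $W$, where $4H^2\le W\le H^{O(1)}$.*

## 2 Related Works

**Distribution shift.** Mismatch coefficients appear in Kakade and Langford (2002), and the relative condition number in Agarwal et al. (2021). Coverability (Xie et al., 2023) measures the best data distribution for a *given* MDP. Reward-free exploration (Jin et al., 2020) learns a covering sampler by interacting with the target. Our sampler is fixed before the target is chosen.

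**Curriculum learning.** Later theory proves gains from tasks that are related to the target or selected from it (Li et al., 2023; Huang et al., 2026; Rajaraman et al., 2026). The closest work to ours is Zhou et al. (2023), whose algorithm and definition of $\kappa$ we use. To our knowledge, no subexponential oblivious bound was known for OKD.

**Advice complexity.** Böckenhauer et al. (2014) showed that exact online knapsack needs $H-1$ advice bits, using exponentially precise sizes. Our lower bounds borrow their device of a final item that completes one hidden subset. For ADW with bids at most $W$ and $\Delta$ bidders per slot, Chowdhury (2026) obtains a lower bound of $\Omega(\frac r\Delta\log W\log(\Delta+1))$ bits for exact optimality. This is of order at most $r\log W$. With polynomially many slots per advertiser, we obtain $\Omega(r\log^2W)$ and a matching upper bound. Our hidden-threshold gadget adapts the binary separation adversary of Boyar et al. (2016).

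**Shattering.** Our sampler turns Pajor's (1985) induction for the Sauer–Shelah lemma into an online rule, with pairs of labels as in Natarajan (1989). Alon et al. (2021) use the number of shattered sets as a potential for partial concept classes. Exchanging subsets with equal sums is a standard tool in integer programming (Eisenbrand and Shmonin, 2006). We combine these ideas by applying shattering to lexicographically first solutions.

## 3 Online CO Problems

Both problems have $H$ steps and integer data bounded by $W\ge2$. A reward of $1$ is paid when a goal $V$ is first reached, and the episode then ends. An acceptance that would exceed a budget has no effect.

### 3.1 Online Knapsack (decision version, OKD)

Item $t$ has a size and a value in $\{0,\dots,W\}$. The agent accepts or rejects it on arrival. The total accepted size may not exceed $B\le W$, and the goal is a total value of at least $V\le W$. The *load* is the pair (size used, value collected).

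### 3.2 AdWords (decision version, ADW)

There are $r$ advertisers, each with budget $B\le W$. Slot $t$ arrives with one bid in $\{0,\dots,W\}$ from each advertiser. The agent gives the slot to at most one advertiser, who pays its bid. The goal is a total revenue of at least $V$. The *load* is the vector of amounts spent.

## 4 Problem Setup

**Notations.** We write $[n]=\{1,\dots,n\}$, $\log=\log_2$, and $y^\otimes=yy^\top$. The action set is $\mathcal A$.

### 4.1 Targets and oblivious samplers

A *target* is a distribution over input sequences, which Zhou et al. model as a latent MDP. It is *independent* if the inputs at different steps are independent. Their laws may vary with the step, as in the BCP theorem of Zhou et al. In particular, a single fixed sequence is an independent target.

A state $s$ consists of the step, the current input and the load. Following the BCP analysis of Zhou et al., we omit the terminal state. A *policy* may use private randomness and everything seen in the current episode. It is *history-independent* if each action is drawn afresh from a law $\pi(\cdot|s)$.

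Let $d^\pi(s)$ be the probability that $\pi$ visits $s$, and let $V^\pi$ be its success probability. The symbol $\star$ refers to an optimal history-independent policy.

**Definition 1 (Oblivious sampler).** An oblivious sampler is a policy $\mu$, possibly drawn at random once before training, whose law does not depend on the target. It may depend on $H,r,W,B$ and $V$.

### 4.2 Distribution shift

For a log-linear policy $\pi_\theta(a|s)\propto\exp(\theta^\top\phi(s,a))$, define

$$
\Sigma_\star^\theta=\sum_{s,a}d^\star(s)\pi^\star(a|s)\big(\nabla\ln\pi_\theta(a|s)\big)^\otimes,\qquad
\Sigma_\mu^\theta=\sum_{s,a}\frac{d^\mu(s)}{|\mathcal A|}\big(\nabla\ln\pi_\theta(a|s)\big)^\otimes .
$$

Let $\kappa(\theta)$ be the least $c\in[0,\infty]$ with $\Sigma_\star^\theta\preceq c\,\Sigma_\mu^\theta$. For a given sampler $\mu$, Zhou et al. set $\kappa=\max_k\mathbb E[\kappa(\theta_k)]$, where the NPG iterates start at $\theta_0=0$.

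Put $\rho=\max_s d^\star(s)/d^\mu(s)$, taken over states with $d^\star(s)>0$. Then

$$
\kappa\le|\mathcal A|\,\rho\quad\text{for every feature map},\qquad
\kappa\ge\rho\quad\text{for one-hot features}. \tag{1}
$$

The first inequality holds term by term. For the second, both matrices have one diagonal block per state. At $\theta=0$ all actions have scores of equal norm, so the traces of the two blocks of $s$ are in the ratio $d^\star(s):d^\mu(s)$.

Our lower bounds on $\kappa$ use one-hot features, as does the BCP theorem. Our lower bounds on episodes hold for all features.

## 5 Learning Procedure

**Natural Policy Gradient.** The final phase is Algorithm 1 of Zhou et al., without entropy regularization. It uses the curriculum's output $\mu$ in one of two modes.

In the *fixed-sampler* mode, training starts at $\theta=0$. Each iteration runs $N$ episodes for every $t\in[H]$. Such an episode follows $\mu$ to a state $s$ at step $t$ and draws a uniform action $a$. A fair coin decides whether to execute $a$ or a fresh draw from $\pi_\theta$, after which $\pi_\theta$ finishes the episode. The advantage estimate $\widehat A$ is $2$ or $-2$ times the reward, respectively.

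The algorithm regresses $\widehat A$ on $\nabla\ln\pi_\theta(a|s)$ over a Euclidean ball, obtains $\widehat g$, and sets $\theta\leftarrow\theta+\eta\widehat g$. We break ties in the regression by least norm. In the *warm-start* mode, training starts at $\pi_\theta=\mu$ and all actions are drawn from $\pi_\theta$.

**A universal sampler.** In both problems the input at step $t$ offers a *menu* $M_t\subseteq U$ of nonnegative vectors, called moves, with $0\in M_t$. The chosen move is added to the load. We aim to cover a downward-closed set $X$ of loads:

- For OKD, $U=\{0,\dots,W\}^2$ and $X=\{0,\dots,B\}\times\{0,\dots,2W\}$.
- For ADW, $U=\{be_i:0\le b\le W,\ i\in[r]\}$ and $X=\{0,\dots,B\}^r$.

Fix a total order on $U$. A *path* through a list of menus picks one move from each. It is *canonical* if its sum lies in $X$ and it is lexicographically first among the paths through that list with the same sum.

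**Definition 2 (Probes).** A *probe after step $t$* is a set $\Gamma$ of two-element subsets of $U$, labelled by distinct steps in $\{t+1,\dots,H\}$. It may be empty. Append its pairs, in order of their labels, to the list $M_1,\dots,M_t$. A path $p$ through $M_1,\dots,M_t$ *supports* $\Gamma$ if all $2^{|\Gamma|}$ extensions of $p$ through the longer list are canonical. Let $\Phi(p)$ be the number of probes after step $t$ that $p$ supports.

Probes range over hypothetical inputs, so $\Phi(p)$ depends only on the past.

> **Algorithm 1: Universal sampler**
>
> 1. Set $p\leftarrow\emptyset$.
> 2. For $t=1,\dots,H$:
>    - Observe $M_t$ and compute $\Phi(pu)$ for each $u\in M_t$.
>    - Draw $u$ with probability proportional to $\Phi(pu)$. If all these numbers vanish, take $u=0$.
>    - Play $u$ and set $p\leftarrow pu$.

## 6 Performance Analysis

We first treat history-independent samplers, then general samplers, and finally the cost of training. Proofs are deferred to the appendices.

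### 6.1 History-independent samplers

On OKD, the naïve sampler follows any given sequence of $H-1$ actions with probability $2^{-(H-1)}$. By (1), it has $\kappa\le2^H$. This is nearly optimal in its class.

**Theorem 3.** *Consider OKD with $H\ge22$ and $W\ge4H^2$. There are $B,V$ such that, for every history-independent oblivious sampler, some single-sequence target with $V^\star=1$ satisfies*

$$
\mathbb E[\log\kappa]\ge H-5,\qquad \mathbb P\big(\kappa\ge(4/3)^{H-2}\big)\ge\tfrac14 .
$$

*The randomness is over the draw of the sampler.*

### 6.2 The universal sampler

**Theorem 4.** *Let $K=(H|U|^2)^{\lfloor\log|X|\rfloor}$. On every input sequence, Algorithm 1 visits every reachable state with probability at least $1/K$. Hence $\kappa\le|\mathcal A|K$ for every target and every feature map. In particular,*

$$
\log\kappa=
\begin{cases}
O\big(\log W\cdot\log(HW)\big)&\text{for OKD},\\
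O\big(r\log W\cdot\log(rHW)\big)&\text{for ADW}.
\end{cases}
$$

*An episode takes time $K\cdot\mathrm{poly}(H,|U|,|X|)$.*

**Remark 1.** ① The theorem covers i.i.d. inputs and arbitrarily correlated inputs. ② Theorem 3 concerns a sampler that is drawn once. Drawing a new history-independent policy *in every episode* also gives a quasi-polynomial bound, with one more logarithm in the exponent (Appendix B.2).

### 6.3 Lower bounds for all oblivious samplers

**Theorem 5.** *Set $B=W$ and $V=rW$, with $r=1$ for OKD. For every oblivious sampler, each bound below holds with probability at least $1/2$ on some single-sequence target with $V^\star=1$.*

*(a) For OKD and ADW, if $w=\min\{W,\lfloor H/r\rfloor\}\ge512$, then*

$$
\log\kappa\ge r\left\lfloor\tfrac19\log w\right\rfloor^2-\log(3H).
$$

*(b) For OKD, if $b=\log W\ge\log H$ and $H$ is large enough, then $\log\kappa=\Omega(\min\{H,\ b^2/\log b\})$.*

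We now compare the upper and lower bounds in three cases.

**Polynomial data: a tight answer.** Fix $\gamma\in(0,1)$, and suppose $H^\gamma\le W\le H^{1/\gamma}$ and $r\le H^{1-\gamma}$. By Theorems 4 and 5(a), the best oblivious $\kappa$ is

$$
H^{\Theta(\log H)}\ \text{ for OKD},\qquad H^{\Theta(r\log H)}\ \text{ for ADW}.
$$

**Higher precision: a transition near $\sqrt H$ bits.** For OKD with $b\ge\log H$, the optimal $\log\kappa$ lies between $\Omega(\min\{H,b^2/\log b\})$ and $O(\min\{H,b^2\})$. Thus $\kappa=2^{o(H)}$ is attainable with $o(\sqrt H)$-bit data and unattainable with $\Omega(\sqrt{H\log H})$-bit data. Some bound on precision is therefore necessary in Theorem 4.

**AdWords with i.i.d. bids.** The exponential dependence on $r$ needs neither large numbers nor an adversarial order.

**Theorem 6.** *Consider ADW with $B=W=3$, even $r$, and even $H\ge400r$. There is a goal $V$ for which the following holds. For every oblivious sampler, some target with i.i.d. slots, independent advertisers and $V^\star\ge3/4$ satisfies*

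$$
\kappa\ge\frac{e^{cr}}{3H(r+1)}
$$

*with probability at least $1/2$. Here $c>0$ is an absolute constant.*

For these parameters Theorem 4 gives $\log\kappa=O(r\log H)$.

### 6.4 Training cost and advice

A training scheme consists of a sampler, a mode, features and hyperparameters, all chosen independently of the target. It *succeeds* if, on every independent target, a uniformly chosen iterate has expected value at least $V^\star-1/8$. We count episodes in the target environment, for the worst $B$ and $V$.

**Theorem 7.** *Consider OKD with $4H^2\le W\le H^{O(1)}$.*

*(a) With a history-independent oblivious sampler, success requires $2^{\Omega(H)}$ episodes in either mode.*

*(b) With any oblivious sampler, success requires $H^{\Omega(\log H)}$ episodes.*

*(c) With Algorithm 1 as the fixed sampler and one-hot features, $H^{O(\log H)}\varepsilon^{-6}$ episodes suffice for expected suboptimality $\varepsilon\in(0,1)$. With the naïve sampler, $2^{O(H)}\varepsilon^{-6}$ episodes suffice.*

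*Parts (a) and (b) hold even if the best iterate is returned.*

In the advice model, an oracle sees the whole input and passes a bit string to a deterministic online algorithm.

**Corollary 8.** *In the polynomial regime of Section 6.3, $\Theta(\log^2H)$ advice bits are necessary and sufficient to find a maximum-value knapsack solution online. For a maximum-revenue AdWords solution, the number is $\Theta(r\log^2H)$.*

**Remark 2.** ① The lower bounds do not restrict curricula built from the target's own distribution, or learners that estimate a model of it. ② The hard OKD targets have step-dependent laws, so they do not conflict with the i.i.d. experiments of Zhou et al. For i.i.d. OKD with integer data we prove only the upper bounds.

## 7 Conclusion

We determined the worst-case power of curricula that are generated independently of the target. The exponential gain on BCP does not carry over to OKD within the history-independent class. A sampler with memory reduces the cost to quasi-polynomial, and no oblivious sampler makes it polynomial. For ADW, the distribution shift is exponential in the number of advertisers even with i.i.d. bids. Whether i.i.d. OKD admits an oblivious sampler with polynomial $\kappa$ remains open.

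## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
- N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.
- H.-J. Böckenhauer, D. Komm, R. Královič, P. Rossmanith. The online knapsack problem: Advice and randomization. *Theoretical Computer Science*, 2014.
- J. Boyar, S. Kamali, K. Larsen, A. López-Ortiz. Online bin packing with advice. *Algorithmica*, 2016.
- P. Chowdhury. The advice complexity of online AdWords with hard budgets. arXiv:2611.35945, 2026.
- F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 2006.
- Y. Huang, Z. Wen, Y. Chi, Y. Wei, A. Singh, Y. Liang, Y. Chen. On the emergence of implicit curriculum in RLVR learning dynamics. arXiv:2602.14872, 2026.
- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.
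- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- W. Kong, C. Liaw, A. Mehta, D. Sivakumar. A new dog learns old tricks: RL finds classic optimization algorithms. *ICLR*, 2019.
- Q. Li, Y. Zhai, Y. Ma, S. Levine. Understanding the complexity gains of single-task RL with a curriculum. *ICML*, 2023.
- B. Natarajan. On learning sets and functions. *Machine Learning*, 1989.
- A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.
- N. Rajaraman, A. Huang, M. Dudík, R. Schapire, D. Foster, A. Krishnamurthy. Learning to reason with curriculum I: Provable benefits of autocurriculum. arXiv:2603.18325, 2026.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.
- R. Zhou, Z. He, Y. Tian, Y. Wu, S. Du. Understanding curriculum learning in policy optimization for online combinatorial optimization. *TMLR*, 2023. arXiv:2202.05423.

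## A Results for History-Independent Samplers

*Proof of Theorem 3.* The first item adds a random offset to the load, so that the state hides a threshold.

**The targets.** Put $n=H-2$, $B=n+2$ and $V=4n^2+1$. Draw $\tau\in[n]$, $o\in[n^2]$ and $z\in\{0,1\}^n$ uniformly and independently. Write $|z|=\sum_tz_t$. The items arrive in the following order.

| Item | Size | Value |
|---|---|---|
| Mask | $1$ | $n^2+o$ |
| Middle item $t\in[n]$ | $1$ | $\tau-1+z_t$ |
| Key | $n+1-\lvert z\rvert$ | $V-(n^2+o)-\tau\lvert z\rvert$ |

All data lie in $\{0,\dots,W\}$. The middle values total at most $n^2$, so reaching $V$ requires both the mask and the key. This leaves room for $|z|$ middle items, which must have total value at least $\tau|z|$. Hence the unique solution takes the mask, the key, and the middle items with $z_t=1$.

Let $\alpha_t$ be the probability that $\mu$ takes the correct action at middle item $t$, in the state reached by this solution. Let $s$ be the solution's state when the key arrives. Every way of reaching $s$ extends to a solution, so

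$$
d^\star(s)=1,\qquad d^\mu(s)\le\prod_{t=1}^n\alpha_t. \tag{2}
$$

**The state says little about the correct action.** Fix $t$ and condition on $k=\sum_{i<t}z_i$, which is independent of $(z_t,\tau,o)$. The state is then determined by the pair $(\tau-1+z_t,\ o+\tau k)$.

The parameters $(\tau,o)$ with $z_t=1$ give the same pair as $(\tau+1,o-k)$ with $z_t=0$. This matching is injective, and it stays in range unless $\tau=n$ or $o\le k$. The laws of the state given $z_t=0$ and given $z_t=1$ are therefore within total variation distance $2/n$.

For each fixed $\mu$, it follows that $\mathbb E[\alpha_t]\le\frac12+\frac1n$. By the AM–GM inequality, for each $j\in[n]$,

$$
\mathbb E\Big[\Big(\prod_{t\le j}\alpha_t\Big)^{1/j}\Big]\le\frac12+\frac1n\le0.55 . \tag{3}
$$

Average over $\mu$. For each $j$, some fixed target then satisfies (3) with the expectation over $\mu$ alone.

**Conclusion.** Take $j=n$. By (1) and (2), $\mathbb E[\kappa^{-1/n}]\le\frac12+\frac1n$. Jensen's inequality gives

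$$
\mathbb E[\log\kappa]\ge n-n\log(1+2/n)\ge n-2\log e\ge H-5 .
$$

Markov's inequality gives $\mathbb P(\kappa^{-1/n}>3/4)\le0.55/0.75<3/4$. ∎

## B Results for the Universal Sampler

### B.1 Proof of Theorem 4

**Lemma 9 (Heredity).** *A canonical path stays canonical if we shrink a menu while keeping the chosen move, or if we delete a menu together with its move.*

*Proof.* Shrinking only removes competing paths. After a deletion the sum stays in $X$, because $X$ is downward closed. Suppose the shorter path had a lexicographically earlier competitor with the same sum. Reinserting the deleted move into both paths would contradict the canonicity of the original. ∎

**Lemma 10 (Potential inequality).** *For every path $p$ through $M_1,\dots,M_t$ with $t<H$, and every menu $M_{t+1}$,*

$$
\sum_{u\in M_{t+1}}\Phi(pu)\le\Phi(p).
$$

*Proof.* Fix a probe $\Gamma$ after step $t+1$. Let $Y$ be the set of $u\in M_{t+1}$ such that $pu$ supports $\Gamma$. Then $\Gamma$ contributes $|Y|$ to the left side. Suppose $Y\ne\emptyset$.

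Deleting $M_{t+1}$ shows that $p$ supports $\Gamma$. For each pair $\{u,u'\}\subseteq Y$, shrinking $M_{t+1}$ to that pair shows that $p$ also supports the probe obtained by adding $\{u,u'\}$ to $\Gamma$ with label $t+1$.

This gives $1+\binom{|Y|}2\ge|Y|$ probes supported by $p$. Each has $\Gamma$ as its part after step $t+1$, so different $\Gamma$ give disjoint collections. Summing over $\Gamma$ proves the claim. ∎

**Lemma 11 (Initial potential).** $\Phi(\emptyset)\le K$.

*Proof.* If the empty path supports $\Gamma$, then all $2^{|\Gamma|}$ paths through the pairs of $\Gamma$ are canonical. Their sums are therefore distinct elements of $X$, so $|\Gamma|\le d:=\lfloor\log|X|\rfloor$. There are at most $\big(1+H\binom{|U|}2\big)^d\le K$ such probes. ∎

*Proof of Theorem 4.* Fix the input and a reachable state at step $t+1$. Its load $x$ lies in $X$, so there is a canonical path $p$ of length $t$ with sum $x$. Loads only grow, so following $p$ does not end the episode early.

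Each prefix $p_{\le i}$ is canonical by Lemma 9. It supports the empty probe, so $\Phi(p_{\le i})\ge1$. By Lemmas 10 and 11, Algorithm 1 follows $p$ with probability

$$
\prod_{i=1}^t\frac{\Phi(p_{\le i})}{\sum_{u\in M_i}\Phi(p_{<i}\,u)}
\ \ge\ \prod_{i=1}^t\frac{\Phi(p_{\le i})}{\Phi(p_{<i})}
\ =\ \frac{\Phi(p)}{\Phi(\emptyset)}\ \ge\ \frac1K .
$$

Averaging over inputs gives $d^\mu(s)\ge d^\pi(s)/K$ for every policy $\pi$. The bound on $\kappa$ follows from (1).

To compute $\Phi$, note that any supported probe is also supported by the empty path, and so has at most $d$ pairs. Enumerate these at most $K$ probes. Each has at most $|X|$ extensions, and canonicity can be tested by dynamic programming over $X$. ∎

### B.2 Redrawing the policy in each episode

We justify Remark 1② for OKD. Alon et al. (2021) prove the following. For a class of partial binary labellings of $m$ points with VC dimension $d$, there are $m^{O(d\log m)}$ total labellings such that each member of the class is extended by one of them.

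Take as points the pairs (step, nonzero item). Each canonical path, on each input, labels the points it meets by accept or reject. A set shattered by these partial labellings has distinct steps. By Lemma 9 it gives a probe supported by the empty path, so its size is at most $\log|X|$.

Each total labelling is a deterministic history-independent policy. Drawing one uniformly in each episode therefore gives $\log\kappa=O(\log W\log^2(HW))$.

## C Lower Bounds for General Oblivious Samplers

Call a finite family of targets *$\delta$-hard* if every member has $V^\star\ge3/4$ and every policy has average value at most $\delta$ over the family.

**Lemma 12.** *For every oblivious sampler, some member of a $\delta$-hard family has $\kappa\ge1/(3H\delta)$ with probability at least $1/2$.*

*Proof.* Let $F$ be the set of states at which some action earns the reward immediately. This set does not depend on the target. Let $h$ be the probability that $\mu$ visits $F$.

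The policy that follows $\mu$ until it reaches $F$, and then collects the reward, has value $h$. Hence some member has $\mathbb E_\mu[h]\le\delta$, and on that member $h\le2\delta$ with probability at least $1/2$. On this event,

$$
\sum_{s\in F}d^\mu(s)\le2H\delta,\qquad \sum_{s\in F}d^\star(s)\ge\frac34 .
$$

Thus $\rho\ge3/(8H\delta)$, and (1) completes the proof. ∎

### C.1 Proof of Theorem 5

**Lemma 13.** *Let $D,L,k$ be positive integers with $k<L$. Put $R=\binom Lk$ and $Q=2DL\max\{R,(k+1)^D\}$. Suppose $W\ge Q^3$ and $H\ge r(DL+1)$. For $B=W$ and $V=rW$, there are $R^{rD}$ solvable sequences such that each deterministic policy succeeds on at most one. They form an $R^{-rD}$-hard family.*

*Proof.* We begin with $r=1$. Each item has its size equal to its value, so the construction serves for both OKD and ADW. Success means accepting a total of exactly $W$.

**A hidden threshold.** Order the $k$-subsets of $[L]$ lexicographically by their indicator vectors, with $1$ before $0$. Let $Z$ have indicator vector $z$. Define $y_j(Z)\in\{0,\dots,R\}$ as the number of $k$-subsets whose first $j$ entries come no later than $(z_1,\dots,z_{j-1},1)$.

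This number depends only on $z_1,\dots,z_{j-1}$. The subsets it counts form an initial segment of the order, and this segment contains $Z$ exactly when $z_j=1$. Therefore

$$
j\in Z\iff y_j(Z)\ge\operatorname{rank}(Z).
$$

In particular, $Z$ is the unique $k$-subset with the largest sum of the numbers $y_j(Z)$.

**The sequence.** Choose $k$-subsets $Z_0,\dots,Z_{D-1}$. For $\ell=0,\dots,D-1$ in turn, present the group of items

$$
a_{\ell j}=Q^2+Q(k+1)^\ell+y_j(Z_\ell),\qquad j=1,\dots,L .
$$

Then present a key of size $W-\sum_\ell\sum_{j\in Z_\ell}a_{\ell j}$. Sums of the $a_{\ell j}$ produce no carries in base $Q$, and their total is below $Q^3\le W$. So the key is positive, and every solution uses it.

**The solution is unique.** Suppose a solution takes $x_\ell$ items from group $\ell$. Comparing the two leading digits gives

$$
\sum_\ell x_\ell=kD,\qquad \sum_\ell x_\ell(k+1)^\ell=(k+1)^D-1 .
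$$

If some $x_\ell>k$, carrying in base $k+1$ strictly lowers $\sum_\ell x_\ell$. Repeated carrying ends at the standard representation $(k,\dots,k)$, whose digit sum is $kD$. This is a contradiction, so every $x_\ell=k$.

Comparing the last digit now shows that the solution attains the largest possible sum of the numbers $y_j(Z_\ell)$. It must therefore take exactly $Z_\ell$ from each group.

**Several advertisers.** For general $r$, concatenate $r$ such sequences, with only advertiser $i$ bidding in the $i$-th. Pad with zero inputs to length $H$. Revenue $rW$ requires filling every budget, so the set of accepted positive bids is again unique.

Each input depends only on the correct decisions at earlier steps. Given two members of the family, consider the first step at which their correct decisions differ. Their inputs agree up to and including that step. A deterministic policy acts identically on both, so it fails on at least one. Conditioning on the private randomness of a general policy gives the hardness claim. ∎

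*Proof of Theorem 5.* For (a), take $k=1$, $D=\lfloor\frac19\log w\rfloor$ and $L=R=2^D$. Then $Q=2D\cdot4^D\le8^D$, so $Q^3\le w$ and $DL+1\le w$. The family is $2^{-rD^2}$-hard, and Lemma 12 applies.

For (b), take

$$
k=\min\Big\{\Big\lfloor\frac b{12}\Big\rfloor,\Big\lfloor\frac{H-1}2\Big\rfloor\Big\},\quad L=2k,\quad
D=\min\Big\{\Big\lfloor\frac k{\log(k+1)}\Big\rfloor,\Big\lfloor\frac{H-1}{2k}\Big\rfloor\Big\}.
$$

Then $1\le D\le k$, $DL+1\le H$ and $(k+1)^D\le2^k\le R\le4^k$. Hence $Q\le4k^2\cdot4^k\le16^k$, and $Q^3\le W$. The family is $2^{-kD}$-hard, with $kD=\Omega(\min\{H,b^2/\log b\})$. For large $H$ this absorbs the loss of $\log(3H)$ in Lemma 12. ∎

### C.2 Proof of Theorem 6

Put $\beta=20/H$ and $q=(1-\beta)^{H/2}$. Then $q\ge e^{-10/(1-\beta)}\ge e^{-11}$.

A *poor* advertiser bids $2$ with probability $\beta$, and $0$ otherwise. A *rich* advertiser bids $3$ with probability $\beta$, and otherwise bids like a poor one. All bids are independent given the types. The family consists of all choices of $r/2$ rich advertisers, and the goal is $V=\lceil5r/2-qr/4\rceil$.

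**The optimal value.** Allocate a slot only if it has a single positive bid and that bid is the largest its advertiser can make. For a given advertiser, each slot qualifies with probability at least $\beta(1-2\beta)^{r-1}\ge0.9\beta$. So the advertiser remains unserved with probability at most $e^{-18}$.

The goal is met if at most $qr/12$ advertisers are unserved. By Markov's inequality this fails with probability at most $12e^{-7}<1/4$.

**A policy that does not know the types.** First let the types be independent fair coins. If the episode ends early, treat the remaining slots as rejected. Call an advertiser *silent* if it makes no bid of $3$ in the first half. Advertisers are silent independently, each with probability $(1+q)/2$.

Condition on the first half and on the policy's randomness. The silent advertisers are then independently rich, each with probability $q/(1+q)$. Call a silent advertiser *short* in either of two cases:

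- It paid $2$ in the first half and is rich.
- It paid nothing in the first half, is poor, and makes no positive bid in the second half.

The conditioning determines which case is possible, and that case has probability $q/(1+q)$. These events are conditionally independent. The number of short advertisers is therefore distributed as $\mathrm{Bin}(r,q/2)$.

A rich advertiser can pay at most $3$, and a poor one at most $2$. A short advertiser pays at least $1$ less than this maximum. When exactly $r/2$ advertisers are rich, success thus requires at most $qr/4$ short advertisers.

By the Chernoff bound, so few occur with probability at most $e^{-qr/16}$. Exactly $r/2$ advertisers are rich with probability at least $1/(r+1)$. Conditioning on this event shows that the family is $(r+1)e^{-qr/16}$-hard. Lemma 12 gives the theorem with $c=e^{-11}/16$. ∎

## D Training Cost and Advice

### D.1 Proof of Theorem 7

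**Lower bounds.** Until a reward is observed, every $\widehat A$ is zero. The least-norm regression solution is then zero, so $\theta$ does not move. During this period, each episode either follows $\mu$ throughout or follows $\mu$ for some steps and then acts uniformly. The initial policy also has this form.

For (a), use the targets of Appendix A with $j=\lfloor n/2\rfloor$. By (3), some target has $\prod_{t\le j}\alpha_t\le\delta:=(3/4)^j$ with probability at least $1/4$ over $\mu$. Consider this event.

An episode that follows $\mu$ through the first $j$ middle items succeeds with probability at most $\delta$. Any other episode acts uniformly on at least $j$ middle items, and succeeds with probability at most $2^{-j}\le\delta$.

After $J$ episodes, the best iterate therefore has conditional expected value at most $(J+1)\delta$. Its overall expected suboptimality is at least $\frac14(1-(J+1)\delta)$. Success forces $J+1\ge1/(2\delta)$.

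For (b), use the family from Theorem 5(a), which is $\delta$-hard with $\delta=H^{-\Omega(\log H)}$. Averaged over the family, a reward appears in the first $J$ episodes with probability at most $J\delta$. The best iterate has average value at most $(J+1)\delta$, while $V^\star=1$. Success forces $J+1\ge7/(8\delta)$.

**Upper bound.** We specialize the NPG argument of Agarwal et al. (2021) and Zhou et al. (2023). Suppose $d^\pi\le Kd^\mu$ for all $\pi$. There are $S\le H(W+1)^4$ states. Use one logit $\theta_s$ per state, with acceptance probability $\sigma_s$, and take the regression ball to have radius $\sqrt S$.

An independent target is an MDP on these states, and future inputs are independent of the sampler's history. Let $\Delta_s\in[-1,1]$ be the Q-value of accepting minus that of rejecting, under $\pi_\theta$. Action $a\in\{0,1\}$ has score $(a-\sigma_s)e_s$ and advantage $(a-\sigma_s)\Delta_s$. The estimate $\widehat A$ is unbiased for this advantage, and $|\widehat A|\le2$.

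Up to a constant, the regression objective divided by $N$ is $\widehat\ell(g)=\sum_s(\widehat F_sg_s^2-2\widehat b_sg_s)$. Its expectation $\ell$ satisfies

$$
\ell(g)-\ell(\Delta)=\sum_sd^\mu(s)\,\frac{\sigma_s^2+(1-\sigma_s)^2}2\,(g_s-\Delta_s)^2
\ \ge\ \frac1{4K}\sum_sd^\star(s)(g_s-\Delta_s)^2 .
$$

The vectors $\widehat F$ and $\widehat b$ are averages of $N$ i.i.d. vectors, each with at most one nonzero coordinate per step. These vectors have norms at most $\sqrt H$ and $2\sqrt H$, respectively. Hence

$$
\mathbb E\sup_{\|g\|\le\sqrt S}|\widehat\ell(g)-\ell(g)|\le(S+4\sqrt S)\sqrt{H/N}\le5S\sqrt{H/N}.
$$

Since $\Delta$ lies in the ball, $\mathbb E[\ell(\widehat g)-\ell(\Delta)]\le10S\sqrt{H/N}$. Using Cauchy–Schwarz and $\sum_sd^\star(s)\le H$, we get

$$
\mathbb E\sum_sd^\star(s)|\widehat g_s-\Delta_s|\le(40HKS)^{1/2}(H/N)^{1/4}. \tag{4}
$$

Take $\pi^\star$ deterministic, with actions $a_s^\star$. Put $\Psi(\theta)=-\sum_sd^\star(s)\ln\pi_\theta(a_s^\star|s)$. This function is nonnegative and $\frac14$-smooth, and $\Psi(0)\le H$. The performance difference identity gives

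$$
V^\star-V^{\pi_\theta}=\sum_sd^\star(s)(a_s^\star-\sigma_s)\Delta_s=-\langle\nabla\Psi(\theta),\Delta\rangle .
$$

By smoothness,

$$
V^\star-V^{\pi_\theta}\le\frac{\Psi(\theta)-\Psi(\theta+\eta\widehat g)}\eta+\frac{\eta S}8+\sum_sd^\star(s)|\widehat g_s-\Delta_s| .
$$

Choose $\eta=\varepsilon/S$, $T=\lceil4HS/\varepsilon^2\rceil$ and $N=\lceil H(160HKS/\varepsilon^2)^2\rceil$. Averaging over $T$ iterations and using (4) bounds the expected suboptimality by $\varepsilon/4+\varepsilon/8+\varepsilon/2<\varepsilon$.

The number of episodes is $HTN=O(H^5K^2S^3\varepsilon^{-6})$. For Algorithm 1, take $K$ from Theorem 4. For the naïve sampler, take $K=2^{H-1}$. ∎

### D.2 Proof of Corollary 8

An algorithm with $j$ advice bits is a collection of at most $2^j$ deterministic policies. On the sequences of Lemma 13, a solution is optimal exactly when it reaches the goal. With the parameters of Theorem 5(a), this gives $j\ge rD^2=\Omega(r\log^2H)$.

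For the upper bound, ignore the goal and let every episode run for $H$ steps. For knapsack, enlarge $X$ to $\{0,\dots,B\}\times\{0,\dots,HW\}$, which keeps $\log K=O(\log^2H)$.

Assign the integers $1,\dots,\Phi(\emptyset)$ to the empty path. When a menu arrives, give the extensions $pu$ consecutive disjoint intervals of lengths $\Phi(pu)$ inside the interval of $p$. Lemma 10 shows that they fit.

The canonical path to an optimal load receives a nonempty interval. The oracle names one integer in it, using $\lceil\log K\rceil$ bits. At each step, the algorithm plays the move whose interval contains that integer. ∎
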